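# Limits of topological universality for $k$th-nearest neighbor distances on non-smooth surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scatter $N$ independent uniform sites over a closed surface of unit area. For a smooth metric, Percus and Martin found that the $O(1/N)$ correction to the mean $k$th-nearest neighbor distance is fixed by the Euler characteristic $\chi$. We use this correction to define an *apparent* Euler characteristic, and determine its possible values for three classes of non-smooth metrics. For a Lipschitz Riemannian metric it equals $\chi$. For a Hölder continuous Riemannian metric it is at most $\chi$ whenever it exists. Every real value below $\chi$ occurs, for a metric that is smooth away from one point and Lipschitz up to a logarithmic factor. For polyhedral metrics every real value occurs, and every closed surface has such a metric whose mean distances obey the flat scaling law to all orders in $1/N$.

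## 1. Introduction

Distances between neighboring random sites are among the simplest probes of a space. They set the length scale in geometric optimization problems such as the traveling salesman, and they are used to infer the shape of a manifold from a sample. One would therefore like to know how much of the information they carry depends on the space being smooth.

Let $\Sigma$ be a closed connected surface with Euler characteristic $\chi$, carrying a metric whose area measure $\mu$ has total mass 1. Draw $N$ independent sites from $\mu$, and let $\langle D_k(N)\rangle$ be the expected distance from a point $x$ to its $k$th-nearest site. We average over $x$ and define a number $\chi_k(N)$ by

$$
\sqrt{\pi N}\,\frac{\Gamma(k)}{\Gamma(k+\frac12)}\int\langle D_k(N)\rangle\,d\mu=1+\frac{(2k+1)\chi_k(N)-9}{24N}.\tag{1}
$$

Percus (1997, Chapter IV) and Percus & Martin (1998) showed that $\chi_k(N)\to\chi$ for every smooth metric. They also observed that, among smooth surfaces, only flat ones make (1) independent of $k$ to all orders. They proposed an extension of the first result to polyhedra, by an argument linear in the deficit angles.

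We say that a metric has *apparent Euler characteristic* $\chi^*$ if $\chi_k(N)\to\chi^*$ for every fixed $k$. The smooth argument rests on the Gaussian curvature, which involves two derivatives of the metric. One bounded derivative turns out to suffice.

**Theorem 1.** *Every Lipschitz Riemannian metric on $\Sigma$ has apparent Euler characteristic $\chi$.*

A logarithmic loss of regularity is enough to destroy this property.

**Theorem 2.** *For every real $\chi^*<\chi$, there is a Riemannian metric on $\Sigma$ with apparent Euler characteristic $\chi^*$. It is smooth except at one point, and its coefficients have modulus of continuity $O(h\log^6(1/h))$.*

A nearly Lipschitz sphere can thus imitate a surface of any genus. The imitation works in one direction only, however small the Hölder exponent.

**Theorem 3.** *For every Riemannian metric on $\Sigma$ of class $C^\alpha$, with any $\alpha>0$, and for every $k$, we have $\liminf_{N\to\infty}\chi_k(N)\le\chi$.*

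This restriction disappears for polyhedral metrics, meaning flat metrics with finitely many cone points.

**Theorem 4.** *Every polyhedral metric on $\Sigma$ has an apparent Euler characteristic, and every real value occurs. When the value is 0, the left side of (1) equals its flat value $\sqrt N\,\Gamma(N+1)/\Gamma(N+\frac32)$, up to an error exponentially small in $N$ for each fixed $k$.*

The possible values of $\chi^*$ are therefore exactly $\{\chi\}$ for Lipschitz metrics, $(-\infty,\chi]$ for Hölder metrics, and $\mathbb R$ for polyhedral metrics.

The closest earlier work concerns the volumes of small balls, whose smooth theory is found in Gray & Vanhecke (1979). Kapovitch, Lytchak & Petrunin (2021) studied their average on singular spaces. They note that for Lipschitz metrics the relative correction of first order in the radius vanishes (their Example 1.12); our question lies at second order. They also note that a cone contributes nonlinearly in its deficit angle (Example 1.14), which is the effect behind Theorem 4. Flaim, Hupp & Sturm (2026) use a Gaussian average of volumes to define a total scalar curvature on singular spaces. Wang & Wang (2026) derive a pointwise volume inequality from distributional curvature bounds on $C^1$ metrics, and give a Hölder metric in three dimensions violating it at a point. Their expansion is of first order in the metric. Theorems 1–3 depend on the value and sign of the second-order term. The resulting picture, a conservation law above a critical regularity and an anomaly below it, resembles Onsager's for ideal fluids (Constantin, E & Titi 1994), although no result from that subject is used.

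We first expand the radius of a small disc to second order in the metric. We then average over the surface, which reduces the problem to the sign of a single function. Theorems 1–3 follow from this. Finally, we turn to polyhedra.

## 2. Preliminaries

Let $A(l)$ be the area of the disc of radius $l$ about $x$, and $A^{-1}(w)$ the least radius at which this area reaches $w$. The distance from $x$ to a site is distributed as $A^{-1}(w)$ with $w$ uniform on $[0,1]$. Taking the $k$th order statistic gives the formula of Percus and Martin,

$$
\langle D_k(N)\rangle=\frac{N!}{(N-k)!\,(k-1)!}\int_0^1A^{-1}(w)\,w^{k-1}(1-w)^{N-k}\,dw.\tag{2}
$$

Define $q(r)$ by $\int A^{-1}(\pi r^2)\,d\mu=r[1+q(r)]$.

Until Section 8 the metric is of class $C^\alpha$, with $0<\alpha<1$. By the Korn–Lichtenstein theorem (Chern 1955), $\Sigma$ is covered by $C^{1,\alpha}$ charts in which the metric reads $e^{2u_j}|dx|^2$, with $u_j\in C^\alpha$. The transition maps are conformal or anticonformal, hence smooth. Fix finitely many such charts and a smooth partition of unity $\zeta_j$. We cut off each $u_j$ outside a neighborhood of $\operatorname{supp}\zeta_j$, and regard it as a compactly supported function on the plane.

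If the metric is Lipschitz, then $u_j\in C^\alpha$ for all $\alpha<1$, and also $u_j\in H^1$. Indeed, isothermal coordinates solve a divergence-form elliptic equation with Lipschitz coefficients, and so are locally in $H^2$ (Gilbarg & Trudinger 1983, Theorem 8.8).

Near $\operatorname{supp}\zeta_j$, the function $u_j$ is the sum of one globally defined function and the logarithmic conformal factor of a smooth metric. Since $\sum\zeta_j=1$, the Gauss–Bonnet theorem for that smooth metric gives

$$
-\sum_j\int u_j\nabla^2\zeta_j\,dx=2\pi\chi.\tag{3}
$$

For a point $x$ of a chart and a scale $\rho$, put $v(y)=u_j(x+\rho y)-u_j(x)$. Let $\tau_\rho(x)$ be the radius of the disc of area $\pi$ about the origin in the metric $e^{2v}|dy|^2$. By rescaling, for small $r$,

$$
q(r)=\sum_j\int\zeta_je^{2u_j}\,[\tau_\rho(x)-1]_{\rho=re^{-u_j(x)}}\,dx.\tag{4}
$$

In particular $q(r)=O(r^\alpha)$.

For $N\le R^{-2}<N+1$, the Beta density in (2) differs from $R^{-2k}w^{k-1}e^{-w/R^2}/\Gamma(k)$ by $O(N^{k-1}w^{k-1}e^{-Nw/4})$. The flat value of (1) is $1-3/(8N)+O(N^{-2})$. Consequently

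$$
\frac{2k+1}{24}\,\chi_k(N)=\frac{T(R)}{R^2}+O(R^\alpha),\qquad T(R)=\int_0^{1/\sqrt\pi}\psi(r/R)\,q(r)\,\frac{dr}r,\tag{5}
$$

where $\psi(t)=2(\pi t^2)^{k+1/2}e^{-\pi t^2}/\Gamma(k+\frac12)$. We write $\mathcal Mf(p)=\int_0^\infty f(t)\,t^p\,dt/t$ for the Mellin transform. Then $\mathcal M\psi(p)>0$ for $p\ge0$, and $\mathcal M\psi(2)=(2k+1)/(2\pi)$.

## 3. Small Discs

We work in one chart and drop the index $j$. Suppose that, for some $s\in[\alpha,1)$,

$$
\|u(\cdot+y)-u\|_{L^2}\le C|y|^s.\tag{6}
$$

This always holds with $s=\alpha$. Use polar coordinates $y=\sigma\omega$, with $\omega=(\cos\phi,\sin\phi)$. From now on, angular brackets denote the average over $\phi$.

We have little control over the geodesics of a Hölder metric, so we replace them by the approximate geodesics of a smoothed one. Fix a smooth radial probability density $m$ supported in the unit disc, with Fourier transform $\hat m\ge0$. Put $m_\delta(y)=\delta^{-2}m(y/\delta)$, $v_\delta=v*m_\delta$ and $n=\omega^\perp\cdot\nabla v_\delta(\sigma\omega)$. With primes denoting $\partial/\partial\sigma$, define $Y(\sigma,\phi)$ and $\beta(\sigma,\phi)$ by

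$$
Y''=n,\qquad Y(0)=Y(1)=0,\qquad\beta=Y/\sigma .
$$

Finally, let $X=\int_0^1v(\sigma\omega)\,d\sigma$ and $v_1=v(\omega)$, and set

$$
\begin{aligned}
L&=\Big\langle\int_0^1(1-2\sigma)\,v\,d\sigma\Big\rangle,\\
B&=\Big\langle\int_0^1(\tfrac12-2\sigma)\,v^2\,d\sigma-(L-X)v_1-\tfrac12(L-X)^2\Big\rangle,\\
H_\delta&=\Big\langle\int_0^1\big(\tfrac12Y'^2-v\,\beta_\phi\big)\,d\sigma\Big\rangle .
\end{aligned}
$$

The terms $L$ and $B$ are what one would find by measuring distances along straight rays. The term $H_\delta$ accounts for bending the rays.

**Lemma 1.** *Assume (6). For small $\rho$ and $\rho^{\alpha^2/24}\le\delta\le1$, there is a function $t(x)\ge\tau_\rho(x)$ such that*

$$
\int|t-1-L-B-H_\delta|\,dx\le C\rho^{2s+\alpha^2/2}.
$$

*Proof.* Put $V^2=\langle\int_0^3v^2d\sigma\rangle$. For $\sigma\le2$, the derivatives of $v_\delta$ up to third order are $O(\delta^{-4}V)$. Since $\beta=Y'(0)+\sigma\int_0^1(1-a)\,n(a\sigma,\phi)\,da$, the functions $\beta,\beta',\beta_\phi,\beta'_\phi,\beta_{\phi\phi}$ are bounded by $h=C\delta^{-4}V$. Both $h$ and $|v|$ are at most the small constant $h_0=C\delta^{-4}\rho^\alpha$.

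Write $\|\cdot\|$ for the $L^2$ norm in $(x,\phi)$. By (6), $\|h\|\le C\delta^{-4}\rho^s$. We use the sign $\simeq$ for equality up to an error whose $L^1(dx)$ norm is $O(\delta^{-8}\rho^{2s}h_0^s)$. Such an error is $O(\delta^{-12}\rho^{2s+\alpha^2})$, which is within the bound claimed.

Consider the bent rays with polar coordinates $(\sigma,\phi+\beta)$. On each circle $\sigma\le2$, the map $\phi\mapsto\phi+\beta$ is a diffeomorphism with Jacobian $1+O(h_0)$. Let $\tilde v(\sigma,\phi)$ be the value of $v$ on the bent ray. The length along this ray is

$$
\ell(\sigma,\phi)=\int_0^\sigma e^{\tilde v}\,(1+\sigma^2\beta'^2)^{1/2}\,d\sigma .
$$

Define $t$ by requiring the region $\{\ell\le t\}$ to have area $\pi$. Then $t=1+O(h_0)$. The region lies in the true disc of radius $t$, so $\tau_\rho\le t$.

We first compare $\tilde v$ with $v$. At fixed $\sigma$ we have $|\beta|\le a_0=h_0|\sigma-1|$. Compare both functions with the value of $v$ at the angle $\phi+a$, and average over $|a|\le a_0$. In the comparison with $\tilde v$, take $\phi+\beta$ as the new variable. Only increments of $v$ over fixed angles of size at most $2a_0$ remain, and (6) gives

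$$
\|\tilde v-v\|\le C(\rho h_0|\sigma-1|)^s.\tag{7}
$$

Hence $\|\tilde v-v_1\|\le C(\rho|\sigma-1|)^s$. Summing over dyadic values of $a$, we obtain

$$
\|\Omega\|\le C(\rho h_0)^s,\qquad\text{where }\ \Omega=\sup_{0<a\le Ch_0}\frac1a\int_{|\sigma-1|\le a}|\tilde v-v_1|\,d\sigma.\tag{8}
$$

Next we expand $\ell_1=\ell(1,\phi)$. The same change of variable gives

$$
\langle\tilde v\rangle=\langle v(1-\beta_\phi)\rangle+O(h_0h^2),\qquad\langle\tilde v^2\rangle=\langle v^2\rangle\,(1+O(h_0)).
$$

Integration by parts gives $\int_0^1\sigma^2\beta'^2d\sigma=\int_0^1Y'^2d\sigma$. Therefore

$$
\langle\ell_1\rangle\simeq1+\langle X\rangle+\tfrac12\Big\langle\int_0^1v^2\,d\sigma\Big\rangle+H_\delta.\tag{9}
$$

Now split the region $\{\ell\le t\}$ at the unit circle. The definition of $t$ becomes

$$
0=\Big\langle\int_0^1(e^{2v}-1)\,\sigma\,d\sigma\Big\rangle+\Big\langle\int_{\ell_1}^t\frac{e^{\tilde v}\sigma(1+\beta_\phi)}{(1+\sigma^2\beta'^2)^{1/2}}\,d\ell\Big\rangle.\tag{10}
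$$

Put $\Delta=t-\ell_1$. The last integrand lies in $[\frac12,2]$, and $\langle(\ell_1-1)^2\rangle\le Ch^2$. It follows that $|t-1|\le Ch$ and $\langle\Delta^2\rangle\le Ch^2$.

On the range of integration, $|\sigma-1|\le C|\Delta|$. Since $\beta_\phi$ vanishes at $\sigma=1$, the integrand equals

$$
1+v_1+(\ell-\ell_1)+O\big(h_0(|\Delta|+|v_1|+h)+|\tilde v-v_1|\big).
$$

The integral of $|\tilde v-v_1|$ is at most $C|\Delta|\Omega$. Using (8), we conclude that

$$
\langle\Delta\rangle\simeq-\Big\langle\int_0^12\sigma(v+v^2)\,d\sigma+\Delta v_1+\tfrac12\Delta^2\Big\rangle.\tag{11}
$$

Finally, $\Delta=\langle\Delta\rangle+\langle\ell_1\rangle-\ell_1$. Keeping only first-order terms in $\ell_1$ and in (10), and using (7), we find $\|\Delta-(L-X)\|\le C\delta^{-4}\rho^sh_0^s$. We may thus replace $\Delta$ by $L-X$ on the right of (11). Adding (9) and (11) proves the lemma. ∎

When the metric is nearly Lipschitz, the bent rays are nearly optimal.

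**Lemma 2.** *Suppose that $u\in C^\alpha$ for every $\alpha<1$, and take $\delta=\rho^{1/100}$. Then $\int(t-\tau_\rho)\,dx=O(\rho^{2+\epsilon})$ for some $\epsilon>0$.*

*Proof.* Take $\alpha$ close to 1. Put $\lambda=\rho^{3\alpha-2}$, $v^\circ=v*m_{\rho^2}$ and $f=v^\circ-v_\delta$. Then $v-v^\circ=O(\lambda^3)$. The quantities $v,\nabla v^\circ,\nabla v_\delta,Y',\beta$ are $O(\lambda)$, and the second derivatives of $v_\delta$ are $O(\lambda/\delta)$. In particular, $t$ and $\tau_\rho$ are $1+O(\lambda)$.

Fix $\phi$, and use Cartesian coordinates $(a,z)$ along $\omega$ and $\omega^\perp$. Let $P$ be a point of the bent ray with $\sigma=1+O(\lambda)$. Its coordinates are $P_1=1+O(\lambda)$ and $P_2=O(\lambda^2)$.

A shortest path from 0 to $P$ for the smooth metric $e^{2v^\circ}|dy|^2$ has Euclidean curvature $O(\lambda)$. It is therefore a graph $z(a)$ with slope $O(\lambda)$. We continue $z$ as a constant if $P_1<1$. By Taylor expansion, any such graph ending at $P$ has length

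$$
\int_0^{P_1}e^{v^\circ(a,0)}\,da+\int_0^1\big(\tfrac12z'^2+zn\big)\,da+O(Z+\lambda^3/\delta),
$$

where

$$
Z=\sup_{|z|,|z'|\le C\lambda}\Big|\int_0^1[f(a,z(a))-f(a,0)]\,da\Big| .
$$

The bent ray is itself such a graph, with $z-Y$ and $z'-Y'$ of order $\lambda^3$ up to $P$. Moreover, since $Y''=n$ and $z(1)=O(\lambda^2)$, every such graph satisfies

$$
\int_0^1\big(\tfrac12z'^2+zn\big)-\int_0^1\big(\tfrac12Y'^2+Yn\big)=\tfrac12\int_0^1(z'-Y')^2+Y'(1)z(1)\ge-C\lambda^3 .
$$

The true disc of radius $\tau_\rho$ thus lies in $\{\ell\le\tau_\rho+C(Z+\lambda^3/\delta)\}$. Comparing areas gives

$$
t-\tau_\rho\le C\big(\langle Z\rangle+\lambda^3/\delta\big).\tag{12}
$$

To estimate $Z$, cut $[0,1]$ into $J$ equal intervals $I_i$ and replace $z$ by a constant on each. This costs $O(\lambda^2/J)$. Put

$$
g=u*(m_{\rho^3}-m_{\rho\delta}),\qquad G_i(x,\phi)=\rho\int_{I_i}\omega^\perp\cdot\nabla g(x+\rho a\omega)\,da .
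$$

The contribution of $I_i$ is at most $C\lambda$ times the one-dimensional Hardy–Littlewood maximal function of $G_i$ in the direction $\omega^\perp$. That maximal operator is bounded on $L^2(dx)$.

The substitution $\phi\mapsto\rho\,\xi\cdot\omega$ and Plancherel's theorem on the line give

$$
\big\langle(\xi\cdot\omega^\perp)^2\,|\hat 1_{I_i}(\rho\,\xi\cdot\omega)|^2\big\rangle\le\frac{C|\xi|}{\rho J}.
$$

Since $u\in H^\alpha$, it follows that

$$
\|G_i\|^2\le\frac{C\rho}J\int|\xi|\,|\hat g|^2\,d\xi\le\frac CJ\,\rho^{2\alpha}\delta^{2\alpha-1}.
$$

Only a bounded set of points $x$ contributes, so $\int\langle Z\rangle\,dx\le C\lambda^2(J^{-1}+J^{1/2}\delta^{\alpha-1/2})$. For $J=\lceil\delta^{-1/4}\rceil$ and $\alpha\ge7/8$, this is $O(\lambda^2\delta^{1/4})=O(\rho^{6\alpha-4+1/400})$. The lemma follows from (12) on taking $\alpha$ close enough to 1. ∎

## 4. Averaging over the Surface

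After integration over $x$, every quadratic term can be expressed through the mean square increments

$$
S_W(l)=\int W(x)\,\big\langle[u(x+l\omega)-u(x)]^2\big\rangle\,dx .
$$

Let $F$ be a $C^2$ function on the range of $u$, with antiderivative $\mathcal F$ vanishing at 0. Put $W=\zeta F(u)$ and $W_1=\zeta F'(u)$.

Consider first the linear term. We have $L=L_\rho u$, where $L_\rho$ is a symmetric convolution operator with $L_\rho\zeta=-\rho^2\nabla^2\zeta/24+O(\rho^4)$. Taylor's formula gives

$$
L_\rho\mathcal F(u)=F(u)L+\tfrac12F'(u)\Big\langle\int_0^1(1-2\sigma)\,v^2\,d\sigma\Big\rangle+O(\rho^\alpha V^2).
$$

Multiplying by $\zeta$ and integrating,

$$
\int WL\,dx=-\frac{\rho^2}{24}\int\mathcal F(u)\nabla^2\zeta\,dx+\int_0^1(l-\tfrac12)\,S_{W_1}(\rho l)\,dl+O(\rho^{2s+\alpha}).\tag{13}
$$

Here and below, the constants in the error terms are proportional to $\|F\|_{C^2}$.

Since $v(0)=0$, each of the quadratic forms $Q=B,H_\delta,L^2$ can be written as $\int[v(y)-v(z)]^2\,\Theta(dy,dz)$. Here $\Theta$ is a rotation-invariant signed measure of bounded support and total variation $O(\delta^{-8})$. For continuous $f$ with $f(0)=0$, define

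$$
Q[f]=\int f(|y-z|)\,\Theta(dy,dz).
$$

Equivalently, $Q[f]$ is obtained by replacing $v(y)v(z)$ with $\frac12[f(|y|)+f(|z|)-f(|y-z|)]$. Translating $x$ by $\rho z$ changes $W$ by $O(\rho^\alpha)$, so

$$
\int WQ\,dx=Q[S_W(\rho\,\cdot)]+O(\delta^{-8}\rho^{2s+\alpha}).\tag{14}
$$

Let us compute $H_\delta[f]$. We have $Y(\sigma)=-\int_0^1G(\sigma,a)\,n(a)\,da$, where $G(\sigma,a)=\min(\sigma,a)-\sigma a$. For smooth $v$, integration by parts in $\phi$ gives

$$
H_\delta=\Big\langle\iint G(\sigma,a)\,n(a)\,\big[\tfrac12n(\sigma)-\omega^\perp\cdot\nabla v(\sigma\omega)\big]\,da\,d\sigma\Big\rangle .
$$

Regard $f$ as a radial function on the plane. The replacement rule turns a product of two normal derivatives at separation $l$ into $g'(l)/(2l)$. Here $g=f*m_\delta*m_\delta$ in the first term and $g=f*m_\delta$ in the second. Also $\int_0^{1-l}G(\sigma,\sigma+l)\,d\sigma=(1-l)^3/6$. Integrating by parts in $l$, we find

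$$
H_\delta[f]=-\mathcal D(f*\bar m_\delta),\qquad\mathcal Dg=\int_0^1[g(l)-g(0)]\,\frac{(1-l)^2(1+2l)}{12\,l^2}\,dl,\tag{15}
$$

where $\bar m_\delta=2m_\delta-m_\delta*m_\delta$. This extends from smooth to continuous $f$ by approximation.

We also put $H_0[f]=-\mathcal Df$. For $\delta\ge0$, let $\kappa_\delta$ be the measure on $l>0$ representing $B[f]+H_\delta[f]$. It has bounded support, and is finite when $\delta>0$.

In the setting of Lemma 2 we may replace $H_\delta$ by $H_0$ on the right of (14). Indeed, $f=S_W(\rho\,\cdot)$ satisfies

$$
|f(l)-f(l')|\le C\rho^{2\alpha}(l+l')^\alpha|l-l'|^\alpha .
$$

Put $g=f*\bar m_\delta$, which is smooth and radial. For $l\le\delta$ we have $|g(l)-g(0)|\le C(l/\delta)^2(\rho\delta)^{2\alpha}$. For $l\ge\delta$ we have $|g(l)-g(0)-f(l)|\le C\rho^{2\alpha}(l\delta)^\alpha$. Hence $|\mathcal Dg-\mathcal Df|\le C\rho^{2\alpha}\delta^{2\alpha-1}$, which is $O(\rho^{2+\epsilon})$ for $\alpha$ near 1.

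We can now collect these results. Define

$$
\begin{aligned}
S(r)&=\sum_j\int\zeta_je^{2u_j}\big\langle[u_j(x+re^{-u_j(x)}\omega)-u_j(x)]^2\big\rangle\,dx,\\
\Lambda_\delta(t)&=\int\psi(t/l)\,\kappa_\delta(dl)+\int_0^1\psi_1(t/l)\,(l-\tfrac12)\,dl,\qquad\psi_1(t)=2\psi(t)+t\psi'(t),\\
I_\delta(R)&=\int_0^\infty\Lambda_\delta(r/R)\,S(r)\,\frac{dr}r .
\end{aligned}
$$

Note that $S$ is nonnegative and bounded.

**Lemma 3.** *If (6) holds in every chart, then for each fixed $\delta\in(0,1]$, as $R\to0$,*

$$
T(R)\le\frac{2k+1}{24}\,\chi R^2+I_\delta(R)+O(R^{2s+\alpha^2/2}).\tag{16}
$$

*If every $u_j$ is in $C^\alpha$ for all $\alpha<1$, then for some $\epsilon>0$,*

$$
T(R)=\frac{2k+1}{24}\,\chi R^2+I_0(R)+O(R^{2+\epsilon}).\tag{17}
$$

*Proof.* Insert (4) into (5) and substitute $r=\rho e^{u_j(x)}$. Each chart contributes $\int(d\rho/\rho)\int W(\tau_\rho-1)\,dx$, with $F(a)=e^{2a}\psi(\rho e^a/R)$. Since $\|F\|_{C^2}\le C(\rho/R)^3e^{-c\rho^2/R^2}$, an error $O(\rho^p)$ integrates to $O(R^p)$. Values of $\rho$ above any fixed constant are negligible.

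Apply Lemma 1, together with Lemma 2 in the second case, and then (13) and (14). The integral $\int\rho^2F(a)\,d\rho/\rho=R^2\mathcal M\psi(2)$ does not depend on $a$. The first term of (13) therefore sums to

$$
-\frac{R^2\mathcal M\psi(2)}{24}\sum_j\int u_j\nabla^2\zeta_j\,dx=\frac{2k+1}{24}\,\chi R^2,
$$

by (3). In the remaining terms, the substitution $r=\rho le^{u_j(x)}$ gives $I_\delta(R)$ or $I_0(R)$. ∎

## 5. The Sign of the Correction

From the definition of $\Lambda_\delta$, we have $\mathcal M\Lambda_\delta(p)=c_\delta(p)\,\mathcal M\psi(p)$, with

$$
c_\delta(p)=B[l^p]+H_\delta[l^p]+\frac{p(2-p)}{2(p+1)(p+2)}.
$$

This function is analytic for $p>0$ when $\delta>0$, and for $p>1$ when $\delta=0$. It measures the response of the mean radius to roughness of exponent $p/2$.

**Lemma 4.** *(i) For each $p\in(0,2)$ there is a $\delta\in(0,1]$ with $c_\delta(p)<0$. (ii) A single such $\delta$ serves for all $p\in[\frac32,2)$. (iii) $c_0(2)=0$ and $c_0'(2)=1/24$.*

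*Proof.* Let $\dot L$ be the derivative at $a=1$ of the functional $L$ applied to $v(a\,\cdot)$. Integration by parts gives $\dot L=\langle X\rangle-\langle v_1\rangle-2L$. Thus

$$
B=\Big\langle\int_0^1(\tfrac12-2\sigma)\,v^2\,d\sigma+Xv_1-\tfrac12X^2\Big\rangle+L\dot L+\tfrac32L^2 .
$$

For $f=l^p$, the replacement rule sends $v^2$ to $\sigma^p$, $Xv_1$ to $\frac12$, and $X^2$ to $1/(p+2)$. By homogeneity it sends $L\dot L$ to $\frac p2L^2[l^p]$. Hence

$$
c_\delta(p)=\frac{p-1}{2(p+1)(p+2)}+\frac{p+3}2\,L^2[l^p]+H_\delta[l^p].\tag{18}
$$

For $p>1$, (15) gives $\mathcal D(l^p)=1/[2(p-1)(p+1)(p+2)]$, and so

$$
c_0(p)=-\frac{p(2-p)}{2(p-1)(p+1)(p+2)}+\frac{p+3}2\,L^2[l^p].\tag{19}
$$

To bound the last term we use the standard representation, valid for $0<p<2$,

$$
|y|^p=C_p\int\frac{1-\cos\xi\cdot y}{|\xi|^{2+p}}\,d\xi,\qquad C_p=\frac{2^p\,p(2-p)\,\Gamma(1+p/2)}{4\pi\,\Gamma(2-p/2)}.\tag{20}
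$$

We have $L=-\frac1{2\pi}\int v\,\nabla^2\eta\,dy$ with $\eta=\frac12(1-|y|)_+^2$. Up to a constant factor, this is the weight used by Wang & Wang (2026). It satisfies $\int\eta^2=\pi/60$ and $\int|\nabla\eta|^2=\pi/6$. By (20) and Hölder's inequality,

$$
L^2[l^p]=\frac{C_p}{8\pi^2}\int|\hat\eta|^2|\xi|^{2-p}\,d\xi\le\frac{\pi C_p}{120}\,10^{1-p/2}.
$$

The equality shows that $L^2[l^p]/(2-p)\to1/60$ as $p\uparrow2$. By (19), $c_0(p)/(2-p)\to-\frac1{12}+\frac1{24}=-\frac1{24}$, which proves (iii).

For $1<p<2$ we have $2^p10^{1-p/2}\le\sqrt{40}$, $\Gamma(1+p/2)\le1$ and $\Gamma(2-p/2)>0.88$. Thus $L^2[l^p]\le p(2-p)/65$, and

$$
c_0(p)\le p(2-p)\Big(\frac1{26}-\frac1{24}\Big)<0.\tag{21}
$$

It remains to restore $\delta$. Let $d(\xi)=\mathcal D\big(1-J_0(|\xi|\,\cdot)\big)\ge0$, where $J_0$ is the Bessel function. By (15) and (20),

$$
-H_\delta[l^p]=C_p\int\big[1-(1-\hat m(\delta\xi))^2\big]\,\frac{d(\xi)}{|\xi|^{2+p}}\,d\xi .
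$$

The bracket lies in $[0,1]$ and tends to 1 as $\delta\to0$. The right side therefore tends to $\mathcal D(l^p)$, which is $+\infty$ when $p\le1$. With (18) and (21), this proves (i).

For $\frac32\le p<2$, the same formula gives

$$
c_\delta(p)-c_0(p)\le C(2-p)\int(1-\hat m(\delta\xi))^2\,d(\xi)\max(|\xi|^{-4},|\xi|^{-7/2})\,d\xi .
$$

This integral tends to 0 by dominated convergence, since $\mathcal D(l^{3/2})<\infty$ and $1-\hat m(\xi)=O(|\xi|^2)$. Together with (21), this proves (ii). ∎

As a check, $L^2[l^4]=-1/18$, so (19) gives $c_0(4)=-3/20$. For smooth $u$ and $W=1$, the $l^4$ coefficient of $S_W$ is $-\frac1{32}\int(\nabla^2u)^2$. The product of these two constants is $3/640$, in agreement with the term $3K^2w^2/(640\pi^2)$ that Percus and Martin obtained in terms of the Gaussian curvature $K$.

## 6. Lipschitz and Nearly Lipschitz Surfaces

Suppose that (17) applies. Suppose also that, in a given chart and for some $\alpha\in(\frac12,1)$, there is a constant $b$ with the following property.

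**(E)** For each $W\in C^\alpha$, the quantity $\rho^{-2}S_W(\rho)-bW(0)\log(1/\rho)$ is bounded by $C\|W\|_{C^\alpha}$ for $\rho\le1$, and has a limit $\mathcal E(W)$ as $\rho\to0$.

Put $\tilde\Lambda(t)=t^2\Lambda_0(t)$ and $W^{(t)}=\zeta\,\tilde\Lambda(te^u)$. The contribution of the chart to $I_0(R)/R^2$ is

$$
\int_0^\infty(Rt)^{-2}S_{W^{(t)}}(Rt)\,\frac{dt}t .
$$

The measure $\kappa_0$ is the sum of a finite measure and a density $O(l^{-2})$. Hence $\|W^{(t)}\|_{C^\alpha}\le Cte^{-ct^2}$, and we may insert (E) by dominated convergence.

Since $c_0(2)=0$, we have $\int W^{(t)}\,dt/t=0$. This removes both the term in $\log R$ and the term involving the bounded linear functional $\mathcal E$. What remains tends to

$$
-b\,\zeta(0)\int_0^\infty\tilde\Lambda(t)\log t\,\frac{dt}t=-b\,\zeta(0)\,c_0'(2)\,\mathcal M\psi(2)=-\frac{2k+1}{24}\cdot\frac{b\,\zeta(0)}{2\pi}.\tag{22}
$$

By (5), the chart shifts the limit of $\chi_k(N)$ by $-b\,\zeta(0)/(2\pi)$, whatever the value of $k$.

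*Proof of Theorem 1.* Each $u_j$ lies in $H^1$ and in every $C^\alpha$ with $\alpha<1$. Thus $\rho^{-2}\langle[u_j(x+\rho\omega)-u_j(x)]^2\rangle$ is bounded in $L^1$, and converges there to $\frac12|\nabla u_j|^2$. Property (E) holds with $b=0$ in every chart. ∎

*Proof of Theorem 2.* Put $b=2\pi(\chi-\chi^*)$. Start from a smooth metric on $\Sigma$ that equals $|dx|^2$ on a coordinate disc about 0. Multiply it by $e^{2U}$ and normalize the area, where

$$
U=\sum_{n\ge n_0}U_n,\qquad U_n(x)=a_n\,\varphi\big(n^3(x-x_n)\big)\cos(\lambda_nx^1),\qquad x_n=(1/n,0),\quad\lambda_n=e^{\sqrt n}.
$$

Here $x^1$ is the first coordinate, and $\varphi$ is a fixed nonzero smooth function supported in the unit disc. We take $n_0$ large, so that the supports are disjoint. The amplitudes are fixed by

$$
\int|\nabla U_n|^2\,dx=E_n,\qquad E_n=2b\log(\lambda_{n+1}/\lambda_n)=O(n^{-1/2}).
$$

Then $|U_n|\le Cn^3/\lambda_n$ and $|\nabla U_n|\le Cn^3$. So $U$ is smooth away from 0, and its modulus of continuity is at most

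$$
C\sup_nn^3\min(h,e^{-\sqrt n})=O(h\log^6(1/h)).
$$

Choose the charts so that $\zeta_1=1$ near $\operatorname{supp}U$ and the other charts avoid this set. The smooth parts of the conformal factors satisfy (E) with constant 0. By (22), it suffices to prove (E) for $U$ with constant $b$.

The terms with $n>\rho^{-1/3}$ are uniformly smaller than any power of $\rho$, and may be dropped. The supports of the others are separated by much more than $\rho$, so their contributions add. Put

$$
e_n(x)=\rho^{-2}\big\langle[U_n(x+\rho\omega)-U_n(x)]^2\big\rangle,\qquad j(t)=\frac{2(1-J_0(t))}{t^2}.
$$

The functions $j$ and $tj'$ are bounded, and $\hat U_n$ decays rapidly at distances beyond $n^3$ from $(\pm\lambda_n,0)$. Hence, uniformly in $\rho$,

$$
\int e_n\,dx=\frac1{4\pi^2}\int|\xi|^2|\hat U_n|^2\,j(\rho|\xi|)\,d\xi=E_n\,j(\rho\lambda_n)+O(n^3/\lambda_n).
$$

Since $e_n$ is supported within $C/n$ of the origin,

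$$
\Big|\int We_n\,dx-W(0)E_n\,j(\rho\lambda_n)\Big|\le C\|W\|_{C^\alpha}\big(n^{-1/2-\alpha}+n^3/\lambda_n\big).
$$

These bounds are summable, and each difference has a limit as $\rho\to0$. Their sum is therefore bounded and convergent.

Finally, $j$ has finite total variation, $j(t)=\frac12+O(t^2)$ near 0, and $\lambda_{n+1}/\lambda_n\to1$. Comparing the Riemann sum with its integral gives

$$
\sum_nE_n\,j(\rho\lambda_n)=2b\int_{\lambda_{n_0}}^\infty j(\rho\lambda)\,\frac{d\lambda}\lambda+o(1)=b\log(1/\rho)+\text{const}+o(1).
$$

This proves (E). ∎

## 7. Hölder Surfaces

For a general Hölder metric we have only the inequality (16). Since $S\ge0$, we can test it against powers of $R$ and use Lemma 4.

*Proof of Theorem 3.* Suppose that $\liminf\chi_k(N)>\chi$. By the double-integral definition of the Sobolev norm, for $0<p<2$ the integral $\int_0^\infty S(r)\,r^{-p}\,dr/r$ is finite exactly when all the $u_j$ lie in $H^{p/2}$. Let $p_*\in(0,2]$ be the supremum of such $p$.

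Decrease $\alpha$ if necessary so that $2\alpha<p_*$. Then (6) holds for every $s\in[\alpha,p_*/2)$. Take $s$ close to $p_*/2$ and put $\epsilon=\alpha^2/4$. By (5) and (16), for each fixed $\delta>0$ and all small $R$,

$$
I_\delta(R)\ge cR^2-CR^{p_*+\epsilon},\qquad c>0.\tag{23}
$$

Also $I_\delta$ is bounded on $(0,\infty)$, because $S$ is bounded and $\int|\Lambda_\delta|\,dt/t<\infty$.

Suppose first that $p_*=2$, and take $\delta$ from Lemma 4(ii). For $\frac32\le p<2$, Fubini's theorem gives

$$
\int_0^\infty I_\delta(R)\,R^{-p}\,\frac{dR}R=c_\delta(p)\,\mathcal M\psi(p)\int_0^\infty S(r)\,r^{-p}\,\frac{dr}r\le0 .
$$

By (23), however, the left side tends to $+\infty$ as $p\uparrow2$. This is a contradiction.

Now suppose that $p_*<2$, and take $\delta$ with $c_\delta(p_*)<0$. Choose $p_\pm$ with $0<p_-<p_*<p_+<\min(2,p_*+\epsilon)$. For $a\ge1$ use the weight

$$
w_a(R)=\min(R^{-p_+},\,aR^{-p_-}).
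$$

The ratio $w_a(r/t)/w_a(r)$ always lies between $t^{p_-}$ and $t^{p_+}$. Consequently

$$
\int_0^\infty\Lambda_\delta(t)\,\frac{w_a(r/t)}{w_a(r)}\,\frac{dt}t\le\mathcal M\Lambda_\delta(p_*)+\int_0^\infty|\Lambda_\delta(t)|\,|t^{p_+}-t^{p_-}|\,\frac{dt}t .
$$

For $p_\pm$ close enough to $p_*$, the right side is a negative constant $-c'$. Since $p_-<p_*$, Fubini's theorem applies and gives

$$
\int_0^\infty I_\delta\,w_a\,\frac{dR}R\le-c'\int_0^\infty S\,w_a\,\frac{dr}r .
$$

By (23), the left side is bounded below uniformly in $a$. Letting $a\to\infty$ shows that $\int_0^\infty S(r)\,r^{-p_+}\,dr/r$ is finite. This contradicts the definition of $p_*$. ∎

## 8. Regge Calculus

On a polyhedral surface the corrections come from the vertices one at a time, and they can be found exactly.

*Proof of Theorem 4.* Consider an infinite cone of total angle $\theta$. Let $\tau(s)$ be the radius of the disc of area $\pi$ centered at distance $s$ from the apex. It is bounded, and equals 1 for large $s$. Put

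$$
\Xi(\theta)=\frac{12\,\theta}\pi\int_0^\infty[\tau(s)-1]\,s\,ds .
$$

On a polyhedral surface with cone angles $\theta_i$, every sufficiently small disc is Euclidean or lies in a conical neighborhood of one vertex. By scaling, for all small $w$,

$$
\int A^{-1}(w)\,d\mu=\sqrt{\frac w\pi}\,\Big[1+\frac{\chi^*}{12}\,w\Big],\qquad\chi^*=\sum_i\Xi(\theta_i).
$$

Values of $w$ above a fixed threshold contribute exponentially little to (2). Up to such an error, the left side of (1) is thus

$$
\frac{\sqrt N\,\Gamma(N+1)}{\Gamma(N+\frac32)}\Big[1+\frac{\chi^*}{12}\,\frac{k+\frac12}{N+\frac32}\Big].
$$

It remains to show that $\chi^*$ takes every real value.

For $\theta=2\pi\nu^2>2\pi$, the disc of radius $l$ has area $\pi l^2+\pi(\nu^2-1)(l-s)_+^2$. Put $\cos a_0=1/\nu$. For $s\le1$, the solution of $A=\pi$ is parametrized by

$$
\tau=\cos a,\qquad s=\frac{\sin(a_0-a)}{\sin a_0},\qquad0\le a\le a_0 .
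$$

Integrating by parts and using $\int_0^{a_0}\sin^2(a_0-a)\sin a\,da=\frac13(1-\cos a_0)^2$, we find

$$
\Xi(2\pi\nu^2)=-4\nu^2\,\frac{\nu-1}{\nu+1}.\tag{24}
$$

For $\theta<2\pi$, cut the cone along the ray opposite the center of the disc. The disc becomes the intersection of a plane disc with a sector of angle $\theta$. This description and (24) show that $\Xi$ is continuous on $(0,\infty)$.

For a small deficit $\Delta=2\pi-\theta$, the missing area is $\frac12\Delta(l-s)_+^2+o(\Delta)$. Hence $\tau-1=\Delta(1-s)^2/(4\pi)+o(\Delta)$ for $s\le1$, and $\tau=1$ beyond. Together with (24), this gives

$$
\Xi(2\pi-\Delta)=\frac\Delta{2\pi}+o(\Delta)\tag{25}
$$

for either sign of $\Delta$, in keeping with the linear argument of Percus and Martin.

For small $\theta$ we have $\tau\ge1$ everywhere. A disc of radius 2 centered at $s\ge2$ lies in an annulus of area $4\theta s$, so $\tau\ge2$ for $2\le s<\pi/(4\theta)$. Thus $\Xi(\theta)\to+\infty$ as $\theta\to0$.

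By a theorem of Troyanov (1986), any positive angles with $\sum(2\pi-\theta_i)=2\pi\chi$ are the cone angles of a polyhedral metric on $\Sigma$. The metric is unique up to scale once the conformal class and the vertices are given, so the non-orientable case follows from the double cover.

Take one vertex of angle $\theta$, and $n$ others sharing the remaining deficit equally. By (25), as $n\to\infty$,

$$
\chi^*\to\chi+\Xi(\theta)-1+\frac\theta{2\pi}.
$$

The right side tends to $+\infty$ as $\theta\to0$, and by (24) to $-\infty$ as $\theta\to\infty$. Given a target value, choose two angles for which this limit lies on opposite sides of it, and fix $n$ large. The intermediate value theorem in $\theta$ then gives the target exactly. ∎

The dependence on shape is already visible in genus 2, where $\chi=-2$. Gluing opposite sides of a regular octagon produces one vertex of angle $6\pi$, and $\chi^*=-12(2-\sqrt3)\approx-3.22$. The regular decagon produces two vertices of angle $4\pi$, and $\chi^*=-16(3-2\sqrt2)\approx-2.75$.

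## 9. Conclusions

We have determined how far the topological law for mean nearest neighbor distances extends within three classes of non-smooth surfaces. It holds for all Lipschitz metrics, and it can fail when the Lipschitz condition is relaxed by a power of a logarithm. For Hölder metrics the failure is one-sided: a sphere can have the apparent Euler characteristic of a torus, but a torus cannot have that of a sphere. For polyhedral metrics, even the full $1/N$ series at every fixed $k$ fails to determine the topology.

The proof of Theorem 3 uses a positive Hölder exponent to control the cubic terms. We do not know whether the inequality holds for all continuous Riemannian metrics. Our method also relies on isothermal coordinates, so the corresponding question for the total scalar curvature in higher dimensions is left open.
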